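\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{On Sharp Concentration Inequalities for Iterated Randomized Hadamard Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many fast Johnson-Lindenstrauss (JL) embeddings replace a uniformly random rotation of $\R^d$ by a product $U_r=HD_r\cdots HD_1$ of Walsh-Hadamard matrices and random sign matrices. Boahen, Boedihardjo, Chiclana and Iwen observed that $U_r$ fixes a certain unit vector with probability at least $2^{-r\sqrt d}$, so a bounded number of rounds cannot imitate a rotation far out in the tails. We ask whether this is the worst that can happen when $r$ grows, and prove that it is, including the constant in the exponent. For $r\ge(\ln d)^{1+\delta}$ there is one exceptional event, of probability at most $2^{-(1-o(1))r\sqrt d}$, off which $U_r$ has the sub-Gaussian constant, the Hanson-Wright inequality and the large deviation upper bounds of a uniform rotation. For $d$ a power of four, this determines the worst-case tails of $U_r$ to leading order in the exponent, and shows that $(1+o(1))\sqrt d/\ln 4$ rounds are necessary and sufficient to reach the sub-Gaussian constant of a uniform rotation. It also shows that the iterated Ailon-Liberty embedding becomes sub-Gaussian at all distortions after $\Theta(\sqrt d)$ rounds.
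\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss lemma \cite{JL} embeds any $n$ points of $\R^d$ into dimension $k=\mathcal O(\eps^{-2}\log n)$ with distortion $\eps$. It follows from the existence of a random $k\times d$ matrix $A$ such that
\begin{equation}\label{eq:subg}
\prob{\,|\|Ax\|_2-1|>t\,}\le c_1\exp\{-c_2kt^2\}
\end{equation}
for all unit vectors $x$ and $0<t<1$. For an infinite subset $S$ of the unit sphere $\Sph$, the role of $\log n$ is played by the square of the \emph{Gaussian width} $w(S)=\E\sup_{x\in S}\ip gx$, where $g$ is a standard Gaussian vector. The chaining proof of this fact uses \eqref{eq:subg} for every $t>0$ (see \cite{LMPV}).

Fast embeddings, beginning with \cite{AC}, are commonly built from the orthogonal matrices
\[
U_r=HD_rHD_{r-1}\cdots HD_1,
\]
where $H$ is the normalized Walsh-Hadamard matrix and the $D_j$ are independent diagonal matrices of random signs. Ailon and Liberty \cite{AL} considered $A_r=BDU_r$, where $B$ is a $4$-wise independent code matrix and $D$ is one more sign matrix. They proved \eqref{eq:subg} for $t<1$ and $k\le d^{1/2-\delta}$, with $r$ depending only on $\delta$. Ailon and Rauhut \cite{AR} obtained restricted isometries from such products in a similar range. More recently, two rounds have been shown to give approximately Gaussian coordinates \cite{BKMPV,ZM} and optimal subspace embeddings \cite{Yang}. Sun and Xu \cite{SX} proved that three rounds followed by coordinate sampling embed any symmetric $S$, with failure probability $p$, once
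\begin{equation}\label{eq:SX}
k\gtrsim\eps^{-2}w(S)^2\log^2(e/p)\,\log^4\!\big(e+\eps^{-1}w(S)\log(e/p)\big).
\end{equation}
All of these results keep the number of rounds bounded.

Large distortions were studied by Boahen, Boedihardjo, Chiclana and Iwen \cite{BBCI}. They proved the tail bound $C\exp\{-ck^{2/3}t^{4/3}\}$ for $A_1$ and all $t>0$, and identified an obstacle to improving it by iteration \cite[Example III.3]{BBCI}. If $d$ is a power of $4$, then $H$ fixes a unit vector $x_*$ with only $\sqrt d$ nonzero entries. The signs on its support may all be positive in every round, and so
\begin{equation}\label{eq:trap}
\prob{U_rx_*=x_*}\ge2^{-r\sqrt d}.
\end{equation}
This obstacle weakens as $r$ grows. Is it the only one, or is there a cheaper way for a vector to survive many rounds? And how many rounds does it take to become sub-Gaussian at all scales?

Our main result answers both questions. For a uniform rotation, the event below has probability roughly $(1-t^2)^{d/2}$. The theorem says that this effect and \eqref{eq:trap} together account for the whole tail.

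\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$ there is $C_\delta$ with the following property. Let $d\ge C_\delta$ be a power of $4$, let $r\ge(\ln d)^{1+\delta}$, and put
\[
\pi_r(t)=\max\big\{(1-t^2)^{d/2},\ 2^{-r\sqrt d}\big\}.
\]
Then, for $C_\delta d^{-1/2}\le t\le1-\delta$,
\begin{equation}\label{eq:tail}
\pi_r(t)^{1+\delta}\le\sup_{x,y\in\Sph}\prob{\ip y{U_rx}\ge t}\le\pi_r(t)^{1-\delta}.
\end{equation}
Moreover, let $v_r$ be the least number such that $\E e^{\ip y{U_rx}}\le\exp\{v_r\|y\|_2^2/(2d)\}$ for all $x\in\Sph$ and $y\in\R^d$. Then
\begin{equation}\label{eq:proxy}
\max\Big\{1,\frac{\sqrt d}{r\ln4}\Big\}\le v_r\le(1+\delta)\max\Big\{1,\frac{\sqrt d}{r\ln4}\Big\}.
\end{equation}
\end{theorem}

The constant corresponding to $v_r$ for a uniform rotation is $1$. Thus $U_r$ reaches it after $(1+o(1))\sqrt d/\ln4$ rounds, and no sooner. Example~\ref{ex:log} shows that the hypothesis on $r$ cannot be weakened to $r\ge C\ln d$ for any universal $C$.

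The upper bounds come from a structural statement, in which the exceptional event does not depend on the input vector. Write $\sigma$ for the uniform probability measure on $\Sph$, and $E_\delta$ for the set of points of $\Sph$ at distance at most $\delta$ from $E$.

\begin{theorem}\label{thm:event}
For every $\delta\in(0,1/2)$ there is $C_\delta$ with the following property. If $d\ge C_\delta$ is a power of $2$ and $r\ge(\ln d)^{1+\delta}$, then there is an event $\cG$, determined by $D_1,\dots,D_r$, such that
\[
\mathbb P(\cG^{\mathsf c})\le2^{-(1-\delta)r\sqrt d}
\]
and, conditionally on $\cG$, the vector $X=U_rx$ satisfies the following for every $x\in\Sph$.
\begin{enumerate}[(a)]
\item $\E e^{\ip yX}\le\exp\{(1+\delta)\|y\|_2^2/(2d)\}$ for every $y\in\R^d$.
\item $\|d\ip{MX}X-\operatorname{tr}M\|_{L^p}\le C_\delta(\sqrt p\,\|M\|_F+p\|M\|)$ for every symmetric matrix $M$ and $p\ge2$.
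\item $\prob{X\in E}\le e^{\delta d}\sigma(E_\delta)$ for every Borel set $E\subset\Sph$.
\end{enumerate}
\end{theorem}

Since $\cG$ is common to all vectors, the chaining argument proposed in \cite{BBCI} can be carried out on it. We need only that $BB^T=(d/k)I$, which holds for $4$-wise independent matrices and for any $k$ distinct rows of $\sqrt{d/k}\,H$.

\begin{theorem}\label{thm:JL}
Let $\delta,d,r$ be as in Theorem~\ref{thm:event}. Let $1\le k\le d$, let $B$ be a $k\times d$ matrix with $BB^T=(d/k)I$, and let $A_r=BDU_r$. Then, for all $S\subset\Sph$ and $u>0$,
\begin{equation}\label{eq:JL}
\prob{\sup_{x\in S}|\|A_rx\|_2-1|>C_\delta\frac{w(S)+u}{\sqrt k}}\le4e^{-u^2}+2^{-(1-\delta)r\sqrt d}.
\end{equation}
In particular, if $d$ is large and $r\ge\sqrt d$, then $A_r$ satisfies \eqref{eq:subg} for all $t>0$, with universal constants.
\end{theorem}

The Gaussian dimension $k=\mathcal O_\delta(\eps^{-2}(w(S)^2+\ln(8/p)))$ is therefore attained, with failure probability $p$, as soon as $r\ge\max\{(\ln d)^{1+\delta},(1+2\delta)d^{-1/2}\log_2(2/p)\}$. This removes the losses in \eqref{eq:SX} at the price of more rounds, each of which takes time $\mathcal O(d\log d)$. Example~\ref{ex:JL} shows that the last term of \eqref{eq:JL} and the order $\sqrt d$ are both sharp. We prove Theorems~\ref{thm:main} and~\ref{thm:event} in Section~\ref{sec:proofs}, and Theorem~\ref{thm:JL} in Section~\ref{sec:JL}.

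\section{Preliminaries}

This section fixes notation and collects the known results that we use.

\subsection{Definitions}

Coordinates are indexed by $\mathbb F_2^{\log_2d}$, and $H_{ij}=d^{-1/2}(-1)^{\ip ij}$, so $H=H^T=H^{-1}$. The matrix $H$ sends the normalized indicator of a subspace $K$ to that of $K^\perp$. In \eqref{eq:trap} we take for $x_*$ the normalized indicator of the self-dual subspace $\{(i,i):i\in\mathbb F_2^{(\log_2d)/2}\}$. The letter $D$, with or without decorations, denotes a diagonal matrix of independent uniform signs unless it is said to be fixed, and $\xi$ denotes its diagonal. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries, and let $\Delta_s(x)$ be the Euclidean distance from $x$ to $\Sigma_s$. As in \cite{RV2}, the \emph{compressible} vectors are those in
\[
\cC(s,\eps)=\{x\in\Sph:\Delta_s(x)\le\eps\}.
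\]
For $1\le s\le d$ and $0<\eps<1$, each of them is within $2\eps$ of $\Sigma_s\cap\Sph$. By the volumetric bound, there is a set $\cN\subset\Sph$ such that
\begin{equation}\label{eq:net}
\text{every point of $\cC(s,\eps)$ is within $3\eps$ of $\cN$,}\qquad|\cN|\le\big(3ed/(s\eps)\big)^s.
\end{equation}
A vector is \emph{$(\gamma,\rho)$-spread} if at most $\gamma d$ of its coordinates have modulus less than $\rho/\sqrt d$.

Positive constants $c,C$ may change from line to line. They, and the meaning of ``large $d$'', may depend on fixed parameters such as $\delta,\gamma,\eps$, but not on $d,r,k$ or on the vectors involved.

\subsection{Supporting Results}

\begin{proposition}\label{prop:tools}
The following hold with universal constants.
\begin{enumerate}[(i)]
\item \cite{Tal} If $F$ is convex and $L$-Lipschitz, then $F(\xi)$ exceeds its median by $t$ with probability at most $4e^{-ct^2/L^2}$.
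\item \cite[Theorem 4.12]{LT} If $\phi$ is $1$-Lipschitz, $\phi(0)=0$ and $S\subset\R^d$ is bounded, then $\E\sup_{x\in S}|\sum_i\xi_i\phi(x_i)|\le2\,\E\sup_{x\in S}|\sum_i\xi_ix_i|$.
\item (\cite{RV}; apply polarization to \cite[Lemma 12.36]{FR}.) We have $\E\sup|\ip{Hz'}{DHz}|\le C\sqrt{s/d}\,\ln^2d$, where the supremum is over $z,z'\in\Sigma_s$ of norm at most $1$.
\item \cite[Section 6.1]{Ver} If $\xi'$ is an independent copy of $\xi$ and $p\ge1$, then $\|\sum_{i\ne j}a_{ij}\xi_i\xi_j\|_{L^p}\le4\|\sum_{i,j}a_{ij}\xi'_i\xi_j\|_{L^p}$.
\item \cite{HKZ} If $\E e^{\ip yX}\le e^{\|y\|_2^2/d}$ for all $y$, then $\big\|\|MX\|_2\big\|_{L^p}\le Cd^{-1/2}(\|M\|_F+\sqrt p\,\|M\|)$ for $p\ge2$.
\item (Majorizing measures; see \cite[Sections 8.5--8.6]{Ver}.) Let $S\subset\Sph$. If $\|Y_x-Y_{x'}\|_{L^p}\le L\sqrt p\,\|x-x'\|_2$ for all $x,x'\in S$ and $p\ge2$, then $\sup_{x,x'\in S}|Y_x-Y_{x'}|\le CL(w(S)+u)$ with probability at least $1-2e^{-u^2}$.
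\end{enumerate}
\end{proposition}

For functions that are not convex we use the following form of the bounded differences inequality \cite{McD}.

\begin{lemma}\label{lem:blow}
Let $\|u\|_2,\|u'\|_2\le1$ and $\|u\|_\infty,\|u'\|_\infty\le s^{-1/2}$. Let $\mathcal A$ be a set of sign matrices of probability at least $1/2$. With probability at least $1-2e^{-\eps^4s/64}$, some $D_0\in\mathcal A$ satisfies $\|(D-D_0)u\|_2^2+\|(D-D_0)u'\|_2^2\le\eps^2$.
\end{lemma}

\begin{proof}
Let $Y$ be the minimum of this sum over $D_0\in\mathcal A$, and let $m=\E Y$. Changing $\xi_i$ changes $Y$ by at most $4(u_i^2+u_i'^2)$, and the squares of these numbers sum to at most $64/s$. Hence
\[
\prob{Y=0}\prob{Y>\eps^2}\le\exp\{-2(m^2+(\eps^2-m)_+^2)s/64\}\le e^{-\eps^4s/64}.\qedhere
\]
\end{proof}

Finally, a coordinate of a uniform point of $\Sph$ has density of order $\sqrt d\,(1-t^2)^{(d-3)/2}$. Integrating over $[t,t+(\sqrt d+td)^{-1}]$ shows that, for fixed $t_0<1$ and large $d$,
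\begin{equation}\label{eq:cap}
\sigma\{z:z_1\ge t\}\ge\frac{c\,(1-t^2)^{d/2}}{1+t\sqrt d}\qquad(0\le t\le t_0).
\end{equation}

\section{Proofs}\label{sec:proofs}

We first show that a block of $\ell$ rounds sends no compressible vector to a compressible vector, except with probability $2^{-(1-o(1))\ell\sqrt d}$. We then show that $C\ln d$ such blocks, with a few fresh signs between them, yield (a)--(c) of Theorem~\ref{thm:event}.

\subsection{A Single Round}

The first lemma says that steering a vector to a given target costs almost one bit per significant coordinate.

\begin{lemma}\label{lem:hit}
Let $u,v\in\R^d$ and $\eps>0$, and suppose that $\Delta_n(u)\ge\alpha>0$ for an integer $n\ge0$. Then
\[
\prob{\|Du-v\|_2\le\eps}\le\exp\{-n(\ln2-2\eps/\alpha)\}.
\]
\end{lemma}

\begin{proof}
Fix a sign matrix $D_0$ in the event, if there is one, and let $b_i$ indicate that $D$ and $D_0$ differ at $i$. On the event, $\sum_ib_iu_i^2\le\eps^2$. Put $L=\alpha/\eps$, $\mu=Ln/\alpha^2$ and $h(a)=-\ln((1+e^{-a})/2)$. The function $h$ is increasing and concave with $h(0)=0$. Markov's inequality therefore bounds the probability by
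\[
\exp\Big\{\mu\eps^2-\sum_ih(\mu u_i^2)\Big\}\le\exp\Big\{\frac nL-h(L)\sum_i\min\{1,nu_i^2/\alpha^2\}\Big\}.
\]
The last sum is at least $n$. Indeed, if fewer than $n$ terms equal $1$, then the other coordinates have squared norm at least $\alpha^2$. It remains to note that $h(L)\ge\ln2-1/L$.
\end{proof}

\begin{lemma}\label{lem:spread}
For $\eps,\gamma\in(0,1)$ there are $\rho\in(0,1)$ and $c,C>0$ such that the following holds. If $s\ge C$, $x\in\Sph$ and $\Delta_s(x)\ge\eps$, then $HDx$ is $(\gamma,\rho)$-spread with probability at least $1-e^{-cs}$.
\end{lemma}

\begin{proof}
Condition on the signs at the $\lfloor s\rfloor$ largest coordinates of $x$, and let $u$ be the rest of $x$. Then $\|u\|_2\ge\eps$ and $\|u\|_\infty\le s^{-1/2}$. Put $\rho=\gamma\eps/16$ and consider the $\rho^{-1}$-Lipschitz function
\[
F(z)=\frac1d\sum_i\exp\{-dz_i^2/(2\rho^2)\}.
\]
Let $G$ be standard normal. Since $e^{-a^2/2}=\E e^{\mathrm iaG}$, and $|\cos a|\le e^{-a^2/2}$ for $|a|\le1$, we have for large $s$
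\[
\E F(HDx)\le\E\prod_i|\cos(Gu_i/\rho)|\le\E e^{-G^2\eps^2/(2\rho^2)}+\prob{|G|>\rho\sqrt s}\le\frac\gamma8.
\]
Thus $F(HDx)\le\gamma/4$ with probability at least $1/2$. By Lemma~\ref{lem:blow} with radius $\gamma\rho/4$, we get $F(HDx)\le\gamma/2$ with probability at least $1-e^{-cs}$. Each coordinate of modulus less than $\rho/\sqrt d$ contributes more than $1/(2d)$ to $F$.
\end{proof}

Two sparsity levels will be used from now on:
\[
s_1=d/\ln^5d,\qquad s_0=d^{3/5}.
\]
The next lemma passes from the first to the second.

\begin{lemma}\label{lem:jump}
Fix $\eps\in(0,1)$ and let $d$ be large. With probability at least $1-e^{-cs_0}$, every $x$ such that $Hx,HDx\in\cC(s_1,\eps^2/3)$ belongs to $\cC(s_0,\eps)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the nearest point map from $\R$ to $[-1/s_0,1/s_0]$, and set
\[
F(\xi)=\sup\sum_i\xi_i\,\phi\big((Hz)_i(Hz')_i\big),
\]
where $z,z'$ range over the vectors in $\Sigma_{s_1}$ of norm at most $1$. Proposition~\ref{prop:tools}(ii),(iii) gives $\E F\le C/\sqrt{\ln d}$. The function $F$ is nonnegative and convex, and it is $s_0^{-1/2}$-Lipschitz because $\phi(a)^2\le|a|/s_0$. By Proposition~\ref{prop:tools}(i), $F\le\eps^2/3$ with the required probability.

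Assume this, and let $z,z'$ be nearest points of $\Sigma_{s_1}$ to $Hx$ and $HDx$. Then $Hz$ and $Hz'$ are within $\eps^2/3$ of $x$ and $Dx$, respectively. By the Cauchy-Schwarz inequality,
\[
\sum_i\min\{x_i^2,1/s_0\}=\sum_i\xi_i\,\phi\big(x_i(Dx)_i\big)\le F+2\eps^2/3\le\eps^2.
\]
At most $s_0$ coordinates have $x_i^2>1/s_0$, so $\Delta_{s_0}(x)\le\eps$.
\end{proof}

At level $s_0$, so few vectors are compressible in both bases that a union bound over them costs almost nothing.

\begin{lemma}\label{lem:count}
Fix $\alpha\in(0,1/4)$ and put $\eps=\alpha^2/100$. Let $\nu(x)$ be the least integer $n$ with $\Delta_n(x)\le\alpha$, and set
\[
\cK=\{x:x,Hx\in\cC(s_0,\eps)\},\qquad Z(D)=\max\{\nu(x):x\in\cK,\ HDx\in\cK\},
\]
with $\max\emptyset=0$. For large $d$ and all integers $n\ge0$, we have $\prob{Z(D)\ge n}\le e^{d^{1/4}}2^{-(1-\alpha)n}$.
\end{lemma}

\begin{proof}
We cover $\cK$ by Maurey's method \cite{Pis}. Let $x\in\cK$, and let $z$ be a nearest point of $\Sigma_{s_0}$ to $Hx$. Since $\|z\|_1\le\sqrt{s_0}$, the vector $Hz$ is the mean of a random vector with values in $\{0\}\cup\{\pm\sqrt{s_0}He_i\}_i$. The entries of this random vector are bounded by $\sqrt{s_0/d}$. Take $m=\lceil2s_0^2\ln(4d)/(\eps^2d)\rceil$ independent samples. By Hoeffding's inequality, some realization $w$ of their average satisfies $\|Hz-w\|_\infty\le\eps/\sqrt{s_0}$. Also $\|x-Hz\|_2\le\eps$.

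Suppose that $x,\tilde x\in\cK$ are assigned the same $w$. Choose $I$ with $|I|\le2s_0$ outside which both have norm at most $\eps$. On $I$, both are within $(1+\sqrt2)\eps$ of $w$. Hence $\|x-\tilde x\|_2\le7\eps$. It follows that $\cK$ has a $7\eps$-net of size at most $(2d+1)^m\le\exp\{Cd^{1/5}\ln^2d\}$.

If $Z(D)\ge n\ge1$, then there are net points $u,v$ with $\Delta_{n-1}(u)\ge\alpha-7\eps\ge\alpha/2$ and $\|Du-Hv\|_2\le14\eps$. As $56\eps/\alpha\le\alpha\ln2$, Lemma~\ref{lem:hit} bounds the probability for each pair by $2^{-(1-\alpha)(n-1)}$. Now sum over the pairs.
\end{proof}

\subsection{A Block of Rounds}

Fix $\theta\in(0,1)$, and set
\[
\ell=\lceil(\ln d)^\theta\rceil,\qquad V=HD_\ell\cdots HD_1H.
\]
A \emph{trajectory} is a sequence of unit vectors $x_0,\dots,x_{\ell+1}$ with $x_1=Hx_0$ and $x_{j+1}=HD_jx_j$ for $1\le j\le\ell$. Thus $x_{\ell+1}=Vx_0$. We show that a trajectory which is compressible at two times is much more compressible at most times in between.

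\begin{lemma}\label{lem:descent}
For every $\eps\in(0,1)$ there is $\eta\in(0,\eps)$ such that, for large $d$ and $s_1\le s\le\eta d$, the following holds with probability at least $1-e^{-s}$. For every trajectory and all $a<b$ with $x_a,x_b\in\cC(s,\eta)$, at most $\ell^{3/4}+1$ indices $j\in(a,b)$ have $x_j\notin\cC(s/\sqrt\ell,\eps)$.
\end{lemma}

\begin{proof}
Let $\rho$ be given by Lemma~\ref{lem:spread} for the parameters $\eps/2$ and $1/4$. In this proof, spread means $(1/4,\rho)$-spread. A spread vector has $\Delta_{d/2}\ge\rho/2$. Let $\cN$ be the net \eqref{eq:net} for $\cC(s,\eta)$. Choose $\eta\le\min\{\eps/16,\rho/200\}$ so small that $(3e/\eta^2)^\eta\le e^{1/20}$. Then
\[
\ln|\cN|\le\min\{d/20,\ Cs\ln\ln d\}.
\]
For $a<b$ and $u\in\cN$, let $(u_j)$ be the trajectory with $u_a=u$. For $j>a$, the vector $u_j$ depends only on the $D_i$ with $i<j$. We discard the following events, for all $a,b,u$.
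\begin{enumerate}[(1)]
\item For some $v\in\cN$ and $j\in(a,b)$, the vector $u_j$ is spread and $\|u_b-v\|_2\le6\eta$.
\item For more than $\ell^{3/4}$ indices $j\in(a,b)$, we have $\Delta_{s/\sqrt\ell}(u_j)\ge\eps/2$ but $u_{j+1}$ is not spread.
\end{enumerate}
For (1), fix $v,j$ and condition on all sign matrices except $D_j$. Lemma~\ref{lem:hit} gives the bound $\exp\{-\frac d2(\ln2-24\eta/\rho)\}\le e^{-d/4}$. For (2), expose the $D_j$ in order. Lemma~\ref{lem:spread} gives the bound $2^\ell\exp\{-cs\ell^{1/4}\}$. The total discarded probability is at most
\[
(\ell+2)^3|\cN|^2\big(e^{-d/4}+2^\ell e^{-cs\ell^{1/4}}\big)\le e^{-s},
\]
because $\ell^{1/4}/\ln\ln d\to\infty$ and $s\le d/16$.

Given a trajectory as in the statement, choose $u,v\in\cN$ within $3\eta$ of $x_a,x_b$. Orthogonality gives $\|u_j-x_j\|_2\le3\eta\le\eps/2$ for all $j$, and $\|u_b-v\|_2\le6\eta$. Since (1) does not occur, no $u_j$ with $a<j<b$ is spread. Hence every $j\in(a,b-1)$ with $x_j\notin\cC(s/\sqrt\ell,\eps)$ is counted in (2).
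\end{proof}

Call an orthogonal matrix \emph{$\eta$-good} if it sends no vector of $\cC(\eta d,\eta)$ into $\cC(\eta d,\eta)$.

\begin{proposition}\label{prop:block}
For $\theta,\gamma\in(0,1)$ there is $\eta>0$ such that, for large $d$,
\[
\prob{V\text{ is not $\eta$-good}}\le2^{-(1-\gamma)\ell\sqrt d}.
\]
\end{proposition}

\begin{proof}
Put $\alpha=\gamma/5$, $\eps=\alpha^2/100$ and $m=\lceil10/\theta\rceil$. Set $\eta_m=\eps^2/3$. For $i=m-1,\dots,0$, let $\eta_i$ be the number that Lemma~\ref{lem:descent} provides for the tolerance $\eta_{i+1}$. Take $\eta=\eta_0$ and $s^{(i)}=\eta d\ell^{-i/2}$, so that $s^{(m)}<s_1$. Assume the conclusion of Lemma~\ref{lem:descent} with parameters $(s^{(i)},\eta_i,\eta_{i+1})$ for each $i$ with $s^{(i)}\ge s_1$, and the conclusion of Lemma~\ref{lem:jump} for each $D_j$. This discards probability at most $e^{-cd^{3/5}}$.

Suppose that $V$ is not $\eta$-good, and take a trajectory with $x_0,x_{\ell+1}\in\cC(\eta d,\eta)$. Apply Lemma~\ref{lem:descent} for $i=0,1,\dots$, taking for $a,b$ the first and last times at which the trajectory lies in $\cC(s^{(i)},\eta_i)$. After at most $m$ applications, all but $\mathcal O(\ell^{3/4})$ of the $x_j$ lie in $\cC(s_1,\eps^2/3)$. The entries of $Hx_j$ agree with those of $x_{j-1}$ up to sign. So Lemma~\ref{lem:jump} puts all but $\mathcal O(\ell^{3/4})$ of the $x_j$ in $\cC(s_0,\eps)$, and then all but $\mathcal O(\ell^{3/4})$ of them lie in $\cK$.

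Next we use the uncertainty principle of Donoho and Stark \cite{DS}. Let $z$ and $z'$ keep the $\nu(x_j)$ and $\nu(x_{j+1})$ largest coordinates of $x_j$ and $x_{j+1}$. Then
\[
1-2\alpha\le\ip{z'}{HD_jz}\le\frac{\|z\|_1\|z'\|_1}{\sqrt d}\le\frac{\nu(x_j)+\nu(x_{j+1})}{2\sqrt d}.
\]
Thus $Z(D_j)+Z(D_{j+1})\ge2(1-2\alpha)\sqrt d$ whenever $1\le j<\ell$ and $x_j,x_{j+1},x_{j+2}\in\cK$. Summing over $j$ gives $\sum_jZ(D_j)\ge(1-3\alpha)\ell\sqrt d$ for large $d$. The $Z(D_j)$ are independent and take values in $\{0,\dots,d\}$. By Lemma~\ref{lem:count}, this inequality has probability at most
\[
\big((d+1)e^{d^{1/4}}\big)^\ell\,2^{-(1-4\alpha)\ell\sqrt d}.
\]
Adding $e^{-cd^{3/5}}$ gives at most $2^{-(1-5\alpha)\ell\sqrt d}$ for large $d$.
\end{proof}

\subsection{The Good Event}

Fix $\delta\in(0,1/2)$, put $\gamma=\delta/10$ and $\theta=\delta/2$, and let $\eta$ be given by Proposition~\ref{prop:block}. Split the rounds of $U_r$ into $N=\lfloor r/(\ell+3)\rfloor$ consecutive groups of $\ell+3$ rounds, and a remainder. The product over a group has the form
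\begin{equation}\label{eq:W}
W=HD'''HD''VD',
\end{equation}
with $V$ distributed as above. Define $\cG$ to be the event that at least $\gamma N$ of these independent matrices $V$ are $\eta$-good. For large $d$,
\begin{equation}\label{eq:G}
\mathbb P(\cG^{\mathsf c})\le2^N2^{-(1-\gamma)^2N\ell\sqrt d}\le2^{-(1-\delta)r\sqrt d}.
\end{equation}

An \emph{$n$-chain} is a random matrix $Q_nW_nQ_{n-1}\cdots Q_1W_1Q_0$ of the following kind. The $Q_i$ are deterministic orthogonal matrices. Each $W_i$ has the form \eqref{eq:W} with a deterministic $\eta$-good matrix $V_i$, and the $3n$ sign matrices are independent.

Condition on all the matrices $V$, with $\cG$ occurring. Condition also on all remaining signs, except $D',D'',D'''$ in $n$ of the good groups. Then $U_r$ becomes an $n$-chain. This is possible for every $n\le\gamma N$, and $\gamma N/\ln d\to\infty$. It therefore suffices to prove (a)--(c) for $n$-chains, where in each case we may choose any convenient $n=\mathcal O(\ln d)$.

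\begin{lemma}\label{lem:step}
There are $\rho\in(0,1)$ and $c>0$ such that the following holds for large $d$, with $q=e^{-cd}$. If $U$ is an $n$-chain, $n\ge1$, and $x\in\Sph$, then $Ux=U'Dz$, where $U'$ is an $(n-1)$-chain, $z$ is a unit vector that is $(\gamma,\rho)$-spread with probability at least $1-q$, and $U',D,z$ are independent.
\end{lemma}

\begin{proof}
Absorb $Q_0$ into $x$ and write $W_1$ as in \eqref{eq:W}. Take $D=D'''$ and $z=HD''VD'x$. By Lemma~\ref{lem:spread}, it suffices to find $\eta'\le\eta$ such that $VD'x\in\cC(\eta'd,\eta')$ has probability at most $e^{-cd}$. If $x\in\cC(\eta d,\eta)$, the probability is zero, because $V$ is $\eta$-good. Otherwise, \eqref{eq:net} and Lemma~\ref{lem:hit} bound it by
\[
(3e/\eta'^2)^{\eta'd}\exp\{-\lfloor\eta d\rfloor(\ln2-6\eta'/\eta)\},
\]
which is at most $e^{-cd}$ if $\eta'$ is small enough.
\end{proof}

From now on, spread means $(\gamma,\rho)$-spread for this $\rho$. In the next two lemmas we remove a flat layer from the spread vector $z$ and pass the remainder to the shorter chain. The idea of shrinking a remainder by repeated truncation, with an uncertainty principle guaranteeing progress, is used by Lyubarskii and Vershynin \cite{LV} to compute Kashin representations. To keep the sharp constant, we first remove the layer from the \emph{squares} of the coordinates.

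\begin{lemma}\label{lem:mgf}
There is $n_0=\mathcal O(\ln d)$ such that, for large $d$, every $n$-chain $U$ with $n\ge n_0$ satisfies (a), with $X=Ux$.
\end{lemma}

\begin{proof}
Let $\Phi_n(\lambda)$ be the supremum of $\E\cosh\ip y{Ux}$ over $n$-chains, $x\in\Sph$ and $\|y\|_2\le\lambda$. For $n\ge1$ the law of $Ux$ is symmetric, so it suffices to bound $\Phi_n$. Write $Ux=U'Dz$ and condition on $z$. The conditional expectation is always at most $\Phi_{n-1}(\lambda)$.

If $z$ is spread, put $\tilde z_i=(z_i^2-\rho^2/d)_+^{1/2}$. Then $\|\tilde z\|_2\le a$, where $a^2=1-(1-\gamma)\rho^2$. The derivative of $t\mapsto\ln\cosh\sqrt t$ is at most $1/2$. So, with $w=U'^Ty$,
\[
\E_D\cosh\ip w{Dz}=\prod_i\cosh(w_iz_i)\le e^{\rho^2\lambda^2/(2d)}\,\E_D\cosh\ip w{D\tilde z}.
\]
In this case the conditional expectation is therefore at most $e^{\rho^2\lambda^2/(2d)}\Phi_{n-1}(a\lambda)$. Note that $\Phi_0=\cosh$ and $\rho^2+a^2/(1-\gamma)=1/(1-\gamma)$. Induction on $n$ gives
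\[
\Phi_n(\lambda)\le\exp\Big\{\frac{\lambda^2}{2(1-\gamma)d}\Big\}\,\E\cosh(a^{K_n}\lambda),\qquad K_n\sim\operatorname{Bin}(n,1-q).
\]
Suppose that $\lambda\le2d$. Use $\cosh t-1\le t^2e^t/2$ for $t\ge0$, and split according to whether $K_n\ge n/2$. For $n\ge C\ln d$ this gives
\[
\E\cosh(a^{K_n}\lambda)-1\le\frac{\lambda^2}2\Big(a^ne^{2da^{n/2}}+2^nq^{n/2}e^{2d}\Big)\le\frac{\gamma\lambda^2}{2d}.
\]
The claim follows because $(1-\gamma)^{-1}+\gamma\le1+\delta$. For $\lambda>2d$, simply use $\Phi_n(\lambda)\le e^\lambda\le e^{\lambda^2/(2d)}$.
\end{proof}

\begin{lemma}\label{lem:HW}
For large $d$, every $n$-chain with $n\ge C\ln d$ satisfies (b).
\end{lemma}

\begin{proof}
Subtracting $(\operatorname{tr}M/d)I$ from $M$ does not increase $\|M\|_F$ and at most doubles $\|M\|$. We may therefore assume that $\operatorname{tr}M=0$. Let $\Gamma_n\le\|M\|$ be the supremum of $\|\ip{MUx}{Ux}\|_{L^p}$ over $n$-chains and $x\in\Sph$. Put $\Theta=(\sqrt p\,\|M\|_F+p\|M\|)/d$. We must show that $\Gamma_n\le C\Theta$, and we may assume that $p\le d$.

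Let $n>n_0$, write $Ux=U'Dz$, and condition on $z$. The conditional $L^p$ norm is always at most $\Gamma_{n-1}$. Suppose that $z$ is spread. Absorbing signs into $D$, assume that all $z_i\ge0$. Put $\tau=\rho/\sqrt d$, $w_i=z_i-\tau$, $v=z+w$ and $M'=U'^TMU'$. Since $M'$ is symmetric and has trace zero,
\begin{equation}\label{eq:split}
\ip{M'Dz}{Dz}=\ip{M'Dw}{Dw}+2\tau\sum_iw_iM'_{ii}+\tau\sum_{i\ne j}M'_{ij}v_j\xi_i\xi_j.
\end{equation}
As $M'_{ii}=\ip{MU'e_i}{U'e_i}$, the first two terms have total $L^p$ norm at most $\Gamma_{n-1}\sum_i(w_i^2+2\tau|w_i|)$. The $i$th summand equals $z_i^2-\tau^2$ if $z_i\ge\tau$, and is at most $3\tau^2$ otherwise. So the sum is at most $b=1-(1-4\gamma)\rho^2<1$.

For the third term, apply Proposition~\ref{prop:tools}(iv) given $U'$, and then Khintchine's inequality. Its $L^p$ norm is at most $4\tau\sqrt p\,\big\|\|MU'Dv\|_2\big\|_{L^p}$. Since $\|v\|_2\le3$, Lemma~\ref{lem:mgf} and Proposition~\ref{prop:tools}(v), applied given $D$, bound this by $C\Theta$.

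Thus the conditional norm is at most $\chi\Gamma_{n-1}+C\Theta$, where $\chi=b$ if $z$ is spread and $\chi=1$ otherwise. For large $d$ we have $\|\chi\|_{L^p}\le\|\chi\|_{L^d}\le(b^d+q)^{1/d}\le1-c$. Hence $\Gamma_n\le(1-c)\Gamma_{n-1}+C\Theta$. After $C\ln d$ iterations, $\Gamma_n\le\|M\|/d+C\Theta\le C\Theta$.
\end{proof}

Part (a) gives the exponent $dt^2/2$ for a spherical cap, which is not sharp when $t$ is a constant. To find the right exponent, we tilt the law of the signs and derive a self-consistency equation from one well-chosen round. This follows the use of conditional means to derive mean-field equations, as in \cite{Cha}.

\begin{lemma}\label{lem:caps}
Fix $t_0\in(0,1)$ and $\kappa>0$. There is $n=\mathcal O(\ln d)$ such that, for large $d$, every $n$-chain $U$ satisfies
\[
\prob{\ip y{Ux}\ge t}\le e^{\kappa d}(1-t^2)^{d/2}\qquad(x,y\in\Sph,\ 0\le t\le t_0).
\]
\end{lemma}

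\begin{proof}
Put $\Lambda=t_0/(1-t_0^2)$ and let $0\le\lambda\le\Lambda$. All estimates below are uniform in $\lambda$. The function $\varphi_\lambda(a)=a\tanh(\lambda a)$ is even and $2$-Lipschitz, and $|\varphi_\lambda(a)|\le|a|$. For $z,z'$ in the unit ball, define
\[
F(z,z')=\frac1d\sum_i\varphi_\lambda(dz_iz_i'),\qquad\bar F(z,z')=\E\varphi_\lambda(\ip gz\ip g{z'}).
\]
Both functions are bounded by $1$ and $2$-Lipschitz in each argument, and $\bar F$ is rotation invariant. For unit vectors, $\bar F(z,z')=f_\lambda(\ip z{z'})$, where $f_\lambda(t)=\E\varphi_\lambda(GG')$ and $(G,G')$ is a pair of jointly Gaussian standard normals with correlation $t$. Call a pair of unit vectors \emph{$\eps$-typical} if $\|z\|_\infty\le\eps$ and $|F(z,z')-\bar F(z,z')|\le\eps$. The number $\eps$ will be chosen in Step 4, depending only on $t_0$ and $\kappa$.

\emph{Step 1: if $U'$ is an $n_0$-chain independent of $D$ and $x,x'\in\Sph$, then $(HDU'x,HDU'x')$ is $\eps$-typical with probability at least $1-e^{-cd}$.}
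By Lemma~\ref{lem:mgf}, $\prob{\ip v{U'x}>a}\le e^{-da^2/4}$ for all unit $v$ and $a>0$. Conditioning on $D$ and summing over coordinates gives the bound on the sup norm.

Next take a union bound over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\beta d\rfloor$. These contain at most $(5e/\beta)^{\beta d}$ points. If $\beta=\beta(\eps)$ is small, then with probability at least $1-e^{-cd}$ the $\lfloor\beta d\rfloor$ largest coordinates of each of $U'x$ and $U'x'$ have norm at most $\eps/16$. Condition on such a $U'$, and delete these coordinates to obtain $u,u'$ with sup norms at most $(\beta d)^{-1/2}$. The deletion changes $F$ and $\bar F$ by at most $\eps/4$ each.

Let $Y=F(HDu,HDu')$. Each row of $\sqrt dHD$ is a vector of independent uniform signs, so
\[
\E Y=\E\varphi_\lambda(\ip\xi u\ip\xi{u'})=\bar F(u,u')+o(1).
\]
The second equality follows from the two-dimensional Lindeberg theorem, since bounded fourth moments give uniform integrability. The error is uniform, because any sequence of choices has a subsequence along which $\lambda$ and the Gram matrix of $u,u'$ converge. Now apply Lemma~\ref{lem:blow} to the two sets on which $Y$ is at most, and at least, its median. Any fixed deviation from the median has exponentially small probability. Since $|Y|\le1$, the median is $\E Y+o(1)$. Hence $|Y-\bar F(u,u')|\le\eps/2$ with probability at least $1-e^{-cd}$.

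\emph{Step 2: typicality for all $x'$ at once.}
Take $n=J(n_0+1)$, where $J$ is a large constant. For $1\le j\le J$, let $D^{(j)}$ be the matrix $D'''$ in $W_{j(n_0+1)}$, and factor $U=L_jD^{(j)}R_j$ at this matrix. Fix $x,x'\in\Sph$. Step 1 shows that $(R_jx,R_jx')$ is $\eps$-typical with probability at least $1-e^{-cd}$, conditionally on the signs in $W_1,\dots,W_{(j-1)(n_0+1)}$. Here the role of $D$ is played by $D''$ in $W_{j(n_0+1)}$, and we also condition on $D'$ in that factor. Hence more than $\eps J$ pairs fail to be $\eps$-typical with probability at most $2^Je^{-c\eps Jd}$.

Let $x'$ range over an $\eps$-net of $\Sph$ of size at most $(3/\eps)^d$, and choose $J$ large. Outside an event of probability $e^{-(\Lambda+1)d}$, for \emph{every} $x'\in\Sph$ at least $(1-\eps)J$ of the pairs $(R_jx,R_jx')$ are $5\eps$-typical. We apply this to the random vector $x'=U^Ty$, for which $R_jx'=D^{(j)}L_j^Ty$.

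\emph{Step 3: tilting.}
Let $T=\ip y{Ux}$, and let $\mathbb P_\lambda$ have density $e^{\lambda dT}/\E e^{\lambda dT}$. Since $T$ is symmetric, this density is at most $e^{\Lambda d}$. The exceptional event of Step 2 thus has $\mathbb P_\lambda$-probability at most $e^{-d}\le\eps$. By averaging, there is a deterministic $j$ such that, with $z=R_jx$ and $z'=L_j^Ty$, the pair $(z,D^{(j)}z')$ is $5\eps$-typical with $\mathbb P_\lambda$-probability at least $1-2\eps$.

Let $\xi$ be the diagonal of $D^{(j)}$, so that $T=\sum_i\xi_iz_iz_i'$. Under $\mathbb P_\lambda$, given all the other signs, the $\xi_i$ are independent with means $\tanh(\lambda dz_iz_i')$. So $T$ has conditional mean $F(z,z')=F(z,D^{(j)}z')$ and conditional variance at most $\|z\|_\infty^2$. Also $\bar F(z,D^{(j)}z')=f_\lambda(T)$. Consequently,
\begin{equation}\label{eq:self}
\E_\lambda|T-f_\lambda(T)|\le\E_\lambda\|z\|_\infty+\E_\lambda|F(z,z')-f_\lambda(T)|\le16\eps.
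\end{equation}

\emph{Step 4: solving the equation.}
Let $t(\lambda)\in[0,1)$ solve $\lambda=t/(1-t^2)$. Suppose that $G,G'$ have correlation $t\in(0,1)$, and put $\mu=t/(1-t^2)$. Their density at $(a,a')$ is $e^{\mu aa'}$ times a function of $(|a|,|a'|)$. Therefore $\E[GG'\mid|G|,|G'|]=\varphi_\mu(GG')$, and $f_\mu(t)=t$. As $f_\lambda(t)$ is strictly increasing in $\lambda$, we get $f_\lambda(t)<t$ for $t(\lambda)<t<1$. This also holds for $t=1$, because $\tanh<1$.

Put $\kappa'=\kappa/(2\Lambda)$. By continuity and compactness, there is $c_0>0$ such that $t-f_\lambda(t)\ge c_0$ whenever $0\le\lambda\le\Lambda$ and $t(\lambda)+\kappa'\le t\le1$. Choose $\eps\le c_0\kappa'/16$. Then \eqref{eq:self} gives $\mathbb P_\lambda\{T\ge t(\lambda)+\kappa'\}\le\kappa'$, so $\E_\lambda T\le t(\lambda)+2\kappa'$. Integrating,
\[
\frac1d\ln\E e^{\lambda dT}=\int_0^\lambda\E_\mu T\,\mathrm d\mu\le\int_0^\lambda t(\mu)\,\mathrm d\mu+\kappa.
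\]
Markov's inequality with $\lambda=t/(1-t^2)$ completes the proof, because
\[
\lambda t-\int_0^\lambda t(\mu)\,\mathrm d\mu=\int_0^t\frac{a}{1-a^2}\,\mathrm da=-\frac12\ln(1-t^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:event}]
In view of \eqref{eq:G} and Lemmas~\ref{lem:mgf} and~\ref{lem:HW}, only (c) remains. Let $\mu$ be the law of $X$ given $\cG$. Let $\mathcal B_y=\{z\in\Sph:\ip yz\ge1-\delta^2/2\}$ be the cap of Euclidean radius $\delta$ about $y$, and let $\omega=\sigma(\mathcal B_y)$. Lemma~\ref{lem:caps} with $\kappa=\delta/2$ and \eqref{eq:cap} give $\mu(\mathcal B_y)\le e^{\delta d}\omega$ for all $y\in\Sph$. By Fubini's theorem,
\[
\omega\,\mu(E)=\int_{E_\delta}\mu(E\cap\mathcal B_y)\,\mathrm d\sigma(y)\le e^{\delta d}\omega\,\sigma(E_\delta).\qedhere
\]
\end{proof}

\subsection{The Exact Tails}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the lower bounds. By \eqref{eq:trap}, the supremum in \eqref{eq:tail} is at least $2^{-r\sqrt d}$. Averaging over $y$ shows that it is also at least $\sigma\{z:z_1\ge t\}$. By \eqref{eq:cap}, this is at least $(1-t^2)^{(1+\delta)d/2}$ when $t\sqrt d\ge C_\delta$. Next, $\E\ip y{U_rx}^2$ has average $1/d$ over $y\in\Sph$, so $v_r\ge1$. Put $b=r\sqrt d\ln2$, and take $x=x_*$ and $y=2bx_*$. Then \eqref{eq:trap} gives $e^b\le e^{2v_rb^2/d}$, that is, $v_r\ge d/(2b)=\sqrt d/(r\ln4)$.

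For the upper bounds, apply Theorem~\ref{thm:event} with $\delta'=\delta/4$. Let $T=\ip y{U_rx}$ with $x,y\in\Sph$. We claim that
\[
\prob{T\ge t\mid\cG}\le(1-t^2)^{(1-\delta/2)d/2}\qquad(0\le t\le1-\delta).
\]
For $t^2\le\delta'$, part (a) gives the bound $\exp\{-dt^2/(2+2\delta')\}$, and $t^2\ge-(1-\delta')\ln(1-t^2)$. For $t^2>\delta'$, use Lemma~\ref{lem:caps} with $\kappa=\delta^2/16$. This proves the claim. Adding $\mathbb P(\cG^{\mathsf c})$, we obtain $\prob{T\ge t}\le2\pi_r(t)^{1-\delta/2}\le\pi_r(t)^{1-\delta}$ if $C_\delta$ is large.

Finally, put $b'=(1-2\delta')b$ and $v=\max\{1+\delta',d/(2b')\}$. For large $d$ we have $\mathbb P(\cG^{\mathsf c})\le(\delta'/d)e^{-b'}$. Since $T$ is symmetric and $\lambda-b'\le\lambda^2/(4b')$, every $\lambda\ge0$ satisfies
\begin{align*}
\E e^{\lambda T}&\le e^{(1+\delta')\lambda^2/(2d)}+\mathbb P(\cG^{\mathsf c})(\cosh\lambda-1)\\
&\le e^{v\lambda^2/(2d)}+\frac{\delta'\lambda^2}{2d}e^{\lambda-b'}\le e^{(v+\delta')\lambda^2/(2d)}.
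\end{align*}
As $v+\delta'\le(1+\delta)\max\{1,d/(2b)\}$, this proves \eqref{eq:proxy}.
\end{proof}

With only logarithmically many rounds, there is an obstacle cheaper than \eqref{eq:trap}.

\begin{example}\label{ex:log}
Fix $C>0$ and let $r=\lfloor C\ln d\rfloor$. Choose a dyadic rational $\beta>0$ so small that $(1-2\beta)^r\ge2d^{-1/8}$ for large $d$. Let $\mathcal E$ be the event that every $D_j$ has exactly $\beta\sqrt d$ negative signs on the support of $x_*$. Then $\mathbb P(\mathcal E)=2^{-(1-h_2(\beta)+o(1))r\sqrt d}$, where $h_2$ is the binary entropy. Given $\mathcal E$, the $D_j$ are still independent and $\E[HD_j\mid\mathcal E]x_*=(1-2\beta)x_*$. So $T=\ip{x_*}{U_rx_*}$ has conditional mean at least $2t$, where $t=d^{-1/8}$. Since $T\le1$,
\[
\prob{T\ge t}\ge t\,\mathbb P(\mathcal E)=\pi_r(t)^{1-h_2(\beta)+o(1)}.
\]
The upper bound in \eqref{eq:tail} therefore fails for this $r$ when $\delta<h_2(\beta)$.
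\end{example}

\section{Proof of Theorem~\ref{thm:JL}}\label{sec:JL}

As in \cite{LMPV}, we show that the norm has sub-Gaussian increments and then apply the majorizing measure theorem.

\begin{proof}[Proof of Theorem~\ref{thm:JL}]
Condition on $\cG$ and $D$, and write $A=A_r$ and $Y_x=\|Ax\|_2-1$. The matrix $M=DB^TBD$ has $\operatorname{tr}M=d$, $\|M\|_F=d/\sqrt k$ and $\|M\|=d/k$. So Theorem~\ref{thm:event}(b) gives
\begin{equation}\label{eq:square}
\big\|\|Ax\|_2^2-1\big\|_{L^p}\le C\big(\sqrt{p/k}+p/k\big)\qquad(x\in\Sph,\ p\ge2).
\end{equation}
Since $|a-1|\le\min\{|a^2-1|,|a^2-1|^{1/2}\}$ for $a\ge0$, it follows that $\|Y_x\|_{L^p}\le C\sqrt{p/k}$ for all $p\ge2$.

Let $x\ne x'$ be unit vectors, and put $h=\|x-x'\|_2$ and $v=(x-x')/h$. We claim that $\|Y_x-Y_{x'}\|_{L^p}\le Ch\sqrt{p/k}$. For $p\ge k$ this follows from $|Y_x-Y_{x'}|\le h\|Av\|_2$. For $p<k$, use the identity
\[
2(Y_x-Y_{x'})=h\ip{Av}{A(x+x')}-(Y_x-Y_{x'})(Y_x+Y_{x'}).
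\]
As $v\perp x+x'$, polarization and \eqref{eq:square} bound the $L^p$ norm of the first term by $Ch\sqrt{p/k}$. The second has norm at most $h\|1+Y_v\|_{L^{2p}}\|Y_x+Y_{x'}\|_{L^{2p}}\le Ch\sqrt{p/k}$. This proves the claim.

Proposition~\ref{prop:tools}(vi), together with the moment bound at one point of $S$, now gives $\sup_{x\in S}|Y_x|\le C(w(S)+u)/\sqrt k$ with conditional probability at least $1-4e^{-u^2}$. Adding $\mathbb P(\cG^{\mathsf c})$ proves \eqref{eq:JL}.

For the last assertion, take $S=\{x\}$ and $\delta=1/4$. We always have $|Y_x|\le\sqrt{d/k}$, so only $kt^2\le d$ needs to be considered. In this range, $r\ge\sqrt d$ implies $2^{-3r\sqrt d/4}\le e^{-kt^2/2}$.
\end{proof}

We finish by showing that the number of rounds cannot be reduced. The example covers the code matrices of \cite{AL}, whose rows are rescaled rows of $H$.

\begin{example}\label{ex:JL}
Let $d$ be a power of $4$, and let $B$ consist of the rows of $\sqrt{d/k}\,H$ indexed by any set $\Omega$ of size $k$. Let $j\le k$ and $m\ge0$ be integers with $2^{j+2m}=\sqrt d$. Choose a subspace $L$ of codimension $j$ such that $L^\perp$ contains $j$ elements of $\Omega$. In coordinates $(a_1,a_2,\dots)$ on $L$, define
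\[
z(a)=|L|^{-1/2}(-1)^{a_1a_2+\dots+a_{2m-1}a_{2m}},
\]
and set $z=0$ off $L$. The Walsh transform of $(-1)^{a_1a_2}$ on $\mathbb F_2^2$ has constant modulus. Hence $Hz$ is, up to signs, the normalized indicator of a subspace $K$ of size $2^{j+2m}=\sqrt d$.

Let $x$ be the normalized indicator of $K$ if $r$ is odd, and that of $K^\perp$ if $r$ is even. By prescribing $\sqrt d$ signs in each round we can force $U_rx=z$. By prescribing $d2^{-j}$ signs of $D$ we can then force $HDU_rx$ to be the normalized indicator of $L^\perp$. Therefore
\[
\prob{k\|A_rx\|_2^2\ge jd2^{-j}}\ge2^{-r\sqrt d-d2^{-j}}.
\]
Suppose that $A_r$ satisfies \eqref{eq:subg} for all $t>0$. Take the least $j\ge8/c_2$ of the correct parity, and define $t$ by $kt^2=jd2^{-j}/4$. If $d$ is large and $j\le k<jd2^{-j}/4$, the event above implies $\|A_rx\|_2-1>t$. Comparing probabilities gives $r\sqrt d\ln2\ge d2^{-j}-\ln c_1$. Thus $r\ge c\sqrt d$ whenever $C\le k\le d/C$, where $c,C$ depend only on $c_1,c_2$.

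Similarly, if $\Omega$ is the support of $x_*$, then $k=\sqrt d$ and $\|A_rx_*\|_2=\sqrt{d/k}$ with probability at least $2^{-(r+1)\sqrt d}$. Take $S=\{x_*\}$, $u=c\sqrt d$ and $r=o(\sqrt d)$. It follows that the last term of \eqref{eq:JL} cannot be replaced by $2^{-(1+\delta)r\sqrt d}$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AC} N. Ailon and B. Chazelle, ``The fast Johnson-Lindenstrauss transform and approximate nearest neighbors,'' \emph{SIAM J. Comput.}, vol. 39, 2009.

\bibitem{AL} N. Ailon and E. Liberty, ``Fast dimension reduction using Rademacher series on dual BCH codes,'' \emph{Discrete Comput. Geom.}, vol. 42, 2009.

\bibitem{AR} N. Ailon and H. Rauhut, ``Fast and RIP-optimal transforms,'' \emph{Discrete Comput. Geom.}, vol. 52, 2014.

\bibitem{BKMPV} R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, and S. Vargaftik, ``Quantizing with randomized Hadamard transforms: Efficient heuristic now proven,'' arXiv:2605.06014, 2026.

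\bibitem{BBCI} E. Boahen, M. T. Boedihardjo, R. Chiclana, and M. Iwen, ``On extended concentration inequalities for fast JL embeddings of infinite sets,'' arXiv:2501.14010, 2025.

\bibitem{Cha} S. Chatterjee, ``Stein's method for concentration inequalities,'' \emph{Probab. Theory Related Fields}, vol. 138, 2007.

\bibitem{DS} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol. 49, 1989.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol. 17, 2012.

\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

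\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.

\bibitem{LV} Yu. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inform. Theory}, vol. 56, 2010.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\bibitem{Pis} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.

\bibitem{RV2} M. Rudelson and R. Vershynin, ``The Littlewood-Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol. 218, 2008.

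\bibitem{SX} M. Sun and Z. Xu, ``Hadamard transforms for dimension reduction,'' arXiv:2610.25762, 2026.

\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.

\bibitem{Yang} Y. Yang, ``Subspace embeddings with the rerandomized SRHT,'' arXiv:2609.13946, 2026.

\bibitem{ZM} T. Zilca and G. Mendelson, ``Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions,'' arXiv:2604.23418, 2026.

\end{thebibliography}
\end{document}
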